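# How Far Can Least Commitment Go in Quantitative Possibility Theory?

Claude

*Autonomous unpublished manuscript*

## Abstract

The subjectivist semantics of possibility measures due to Dubois, Prade and Smets selects a least committed belief function twice: among those with given betting rates, and among the common specializations of consonant sources. Both selections are exact for the commonality ordering. We determine how nearly they can be achieved, by any belief function, for the plausibility and specialization orderings, the error being a multiplicative factor. On frames of $n$ elements, the best factor that can be guaranteed for all betting rates is asymptotic to $\ln n/\ln\ln n$ for plausibility and to $n/(e\ln n)$ for specialization. The consonant solution guarantees exactly $\lfloor (n+1)^2/4\rfloor/n$ for both. For $k$ consonant sources on arbitrary finite frames, the minimum rule guarantees exactly the factor $k$ for both orderings. No rule has a better guarantee when $k=2$, whereas the best guarantee is asymptotic to $4k/\ln k$ as $k$ grows.

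## 1 Introduction

In the transferable belief model (Smets & Kennes, 1994), an agent's betting rates reveal only the pignistic probability of a belief function. Dubois, Prade and Smets (2001, 2008) proposed to represent the agent by the least committed belief function with these rates. They proved that one exists for the commonality ordering ($q$), and that it is the possibility measure given by the transformation of Dubois and Prade (1983). They applied the same principle to the conjunction of consonant sources, where it leads to the minimum rule.

Two other orderings have a more immediate meaning. The plausibility ordering ($pl$) compares how much doubt is left about each event. The specialization ordering ($s$) asks whether one state of belief can be reached from another by acquiring evidence. The 2001 paper observes that these orderings do not single out a solution for given betting rates, and turns to a scalar index.

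Later work extends the commonality solution to sets of pignistic probabilities (Aregui & Denœux, 2008) and parametrizes the belief functions with given rates (Zhou, Zhan, & Deng, 2024). The plausibility inequality is sometimes taken as the definition of the consonant solution (Osswald, 2013). For combination, the obstacles to a unique cautious result are well documented (Dubois & Yager, 1992; Destercke & Dubois, 2011). We know of no earlier result that measures the size of these failures. The size matters, since the consonant solution might have been nearly least committed for every ordering, or some other belief function might have been.

The aim of this paper is to settle that question. We ask for an admissible belief function that dominates all the others up to a factor, and we find the best factor in the worst case.

| Data | Belief function selected | $q$ | $pl$ | $s$ |
|---|---|---|---|---|
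| Betting rates on $n$ elements | consonant | $1$ | $\lfloor (n+1)^2/4\rfloor/n$ | $\lfloor (n+1)^2/4\rfloor/n$ |
| | best possible | $1$ | $\sim \ln n/\ln\ln n$ | $\sim n/(e\ln n)$ |
| $k$ consonant sources, any finite frame | minimum rule | $1$ | $k$ | $k$ |
| | best possible | $1$ | $\sim 4k/\ln k$ | $\sim 4k/\ln k$ |

The $q$ column is due to Dubois, Prade and Smets. The other two columns are proved here. The lower bounds apply to every method of selection, consonant or not. For plausibility we also obtain a sharp bound that does not depend on the frame, when plausibilities below a fixed threshold are disregarded.

Section 2 treats betting rates and Section 3 treats combination. Apart from elementary probability, we use only the minimax theorem and the characterization of specialization recalled below.

## 2 Subjectivist semantics

### 2.1 Least commitment up to a factor

Let $\Omega$ be a finite frame. A basic belief assignment (bba) $m$ is a probability distribution on $2^\Omega$. An *upper family* is a nonempty family $\mathcal U$ of nonempty sets that is closed under taking supersets. We write $m(\mathcal U)=\sum_{B\in\mathcal U}m(B)$.

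Each ordering compares bba's on a class of upper families, its *tests*.

- The $q$-tests are the families $\{B:B\supseteq A\}$ with $A\neq\emptyset$. Their mass is $q(A)$.
- The $pl$-tests are the families $\{B:B\cap A\ne\emptyset\}$ with $A\neq\emptyset$. Their mass is $pl(A)$.
- The $s$-tests are all upper families.

Indeed, $m'$ is a specialization of $m$ if there are random sets $B'\subseteq B$ with laws $m'$ and $m$. By Strassen's (1965) theorem, this holds if and only if $m'(\mathcal U)\le m(\mathcal U)$ for every upper family.

Let $\mathcal B$ be a set of admissible bba's and let $x\in\{q,pl,s\}$. The *$x$-deficit* $d_x(m)$ of $m\in\mathcal B$ is the least $C\le\infty$ such that
$$m'(\mathcal U)\le C\,m(\mathcal U)\qquad\text{for all } m'\in\mathcal B \text{ and all $x$-tests }\mathcal U .$$
Deficit 1 means that $m$ is $x$-least committed, in the sense that it dominates every admissible bba. An $s$-deficit $C$ means that a fraction $1/C$ of each admissible bba can be obtained by moving masses of $m$ to subsets. Clearly $d_{pl}\le d_s$.

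### 2.2 Pignistic probabilities

Let $P$ be a probability on $\Omega=\{1,\dots,n\}$ with $p_1\ge\dots\ge p_n>0$. Elements of probability zero lie in no focal set, so they have been discarded. For nonnegative masses $\mu$ on the nonempty subsets, put
$$b_\mu(i)=\sum_{B\ni i}\frac{\mu(B)}{|B|}.$$
The admissible set in this section is $\mathrm{Iso}(p)=\{m: m(\emptyset)=0,\ b_m=p\}$. Allowing mass on $\emptyset$ would change nothing, because normalization preserves the betting rates and increases the mass of every test. We use the notation
$$g(t)=\sum_j\min(p_j,t),\qquad N(t)=|\{j:p_j>t\}|,\qquad T_i=\sum_{j\ge i}p_j .$$
The function $g(t)=\int_0^tN$ is concave, strictly increasing on $[0,p_1]$, and equal to 1 from $p_1$ on.

**Lemma 2.1** *If $b_\mu\le Cp$, then some $m\in\mathrm{Iso}(p)$ satisfies $m\ge\mu/C$.*

**Proof.** Add the mass $p_i-b_\mu(i)/C$ to each singleton $\{i\}$ in $\mu/C$. The total mass is then $\sum_i p_i=1$. □

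A *packing* of $\mathcal U$ is a map $w:\mathcal U\to[0,\infty)$ whose loads $\sum_{B\ni i}w(B)$ are at most $p_i$. Let $\tau(\mathcal U)$ be the largest total weight of a packing. This number determines how much mass the betting rates allow on a test.

**Lemma 2.2** *For every upper family, $\max_{m\in\mathrm{Iso}(p)}m(\mathcal U)=g(\tau(\mathcal U))$. In particular, the largest value of $pl(A)$ is $g(P(A))$.*

**Proof.** For $m\in\mathrm{Iso}(p)$, the weights $m(B)/|B|$, $B\in\mathcal U$, form a packing. The sum of its loads is $m(\mathcal U)$, and the load at $i$ is at most $\min(p_i,\tau)$. Hence $m(\mathcal U)\le g(\tau)$.

Conversely, take a packing $w$ of weight $\tau$. For each $i$ in turn, move weight from sets $B\not\ni i$ to $B\cup\{i\}$ until the load at $i$ equals $\min(p_i,\tau)$. This changes neither the other loads nor the total weight. Then $\mu(B)=|B|w(B)$ satisfies $\mu(\mathcal U)=g(\tau)$ and $b_\mu\le p$, and Lemma 2.1 applies.

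For the $pl$-test of $A$, every member meets $A$, so $\tau\le P(A)$. Singletons attain this bound. □

### 2.3 The consonant solution

The consonant member $\hat m$ of $\mathrm{Iso}(p)$ gives mass $i(p_i-p_{i+1})$ to $A_i=\{1,\dots,i\}$, with $p_{n+1}=0$. Its possibility distribution is $g(p_i)$. The $q$-test of $A$ has $\tau=\min_{i\in A}p_i$, so Lemma 2.2 recovers $d_q(\hat m)=1$, which is Theorem 2.2 of Dubois, Prade and Smets (2001). The other deficits are as follows.

**Theorem 2.3** *We have*
$$d_{pl}(\hat m)=d_s(\hat m)=\max_i\frac{g(T_i)}{g(p_i)}.$$
*The maximum of this quantity over all $p$ on $n$ elements is $\lfloor(n+1)^2/4\rfloor/n$. Moreover, $\mathrm{Iso}(p)$ has a $pl$-least committed element, or an $s$-least committed one, if and only if $p_1=\dots=p_{n-1}$.*

**Proof.** Given $\mathcal U$, let $i$ be the first index with $A_i\in\mathcal U$. Then $\hat m(\mathcal U)=g(p_i)$. Every member of $\mathcal U$ meets $\{i,\dots,n\}$, so $m'(\mathcal U)\le g(T_i)$ on $\mathrm{Iso}(p)$. The $pl$-test of $\{i,\dots,n\}$ attains this bound. The formula follows.

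Next, $g(T_i)\le iT_i$ and
$$g(p_i)=(i-1)p_i+T_i\ge \frac{nT_i}{n-i+1}.$$
The ratio is therefore at most $i(n-i+1)/n$. Equality holds when the first $i-1$ elements have probability $1/i$ and the others share $1/i$ equally. It remains to maximize over $i$.

Suppose that $m$ is $pl$-least committed. For every $i$,
$$\sum_j\ \sum_{B\ni i,j}\frac{m(B)}{|B|}=pl(\{i\})=\sum_j\min(p_i,p_j).$$
Each inner sum is at most $\min(p_i,p_j)$, so it equals this bound. Hence, for $i<j$, every focal set containing $j$ contains $i$. The focal sets are thus among the $A_i$, and $m=\hat m$. Finally, for $i<n$ we have $T_i>p_i$, so $g(T_i)=g(p_i)$ holds exactly when $p_i=p_1$. □

In the extremal example, $\hat m$ gives an event a plausibility of about $4/n$, although an agent with the same betting rates may regard it as fully plausible.

### 2.4 The plausibility ordering

Giving up consonance reduces this linear deficit to a sublogarithmic one, and no further.

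For $0\le\eta<1$, let $\Gamma_{pl}(n,\eta)$ be the infimum of the $C$ with the following property. For every $p$ on at most $n$ elements, some $m\in\mathrm{Iso}(p)$ satisfies
$$pl'(A)\le C\,pl(A)\qquad\text{whenever } m'\in\mathrm{Iso}(p)\text{ and }pl'(A)>\eta .$$
Thus $\Gamma_{pl}(n,0)$ is the best $pl$-deficit in the worst case.

**Theorem 2.4** *Let $\nu=\min(n,1/\eta)$, with $1/0=\infty$. As $\nu\to\infty$,*
$$\Gamma_{pl}(n,\eta)=(1+o(1))\,\frac{\ln\nu}{\ln\ln\nu}.$$

The lower bound uses a group of rare elements, which would have to be attached to focal sets of many different sizes. Their betting rates suffice for about one size only. The upper bound attaches rare elements at random, on as few scales as possible. Replacing $\min(1,x)$ by $1-e^{-x}$ in this way is a familiar device for approximating budget-additive functions by coverage functions (see Devanur et al., 2013). The difficulty here is to preserve the betting rates.

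**Proof of the lower bound.** Let $L$ be a large integer, and put $J=\lceil\ln L\rceil$ and $R=LJ^3$. Take nested sets $H_1\subset\dots\subset H_L$ of sizes $h_l=R^LJ^l$, and let $H_0=\emptyset$. Give each element of $H_l\setminus H_{l-1}$ the weight $y_l=R^{L-l}$. Add a disjoint set $D$ of $M=R^{L-1}$ elements of weight 1. Let $p$ be the weights divided by their sum $Z$.

Put $a_l=R^{2L}(J/R)^l$, so that $a_l=h_ly_l$ for $l\le L$ and $M\le a_{L+1}$. Summing a geometric series gives
$$P(\Omega\setminus H_l)\le \frac{2J}{R}\,\frac{a_l}{Z},\qquad Z\le 2a_1. \tag{1}$$
If $A\subseteq D$ has $y_l$ elements, then
$$g(P(A))\ge \frac{a_l}{Z}>\frac1{2(RJ)^L}. \tag{2}$$
The frame has at most $2(RJ)^L$ elements. Choose the largest $L$ with $2(RJ)^L\le\nu$. Then $L\sim\ln\nu/\ln\ln\nu$, the frame has at most $n$ elements, and the values in (2) exceed $\eta$.

Let $m\in\mathrm{Iso}(p)$ achieve the factor $C$. Since $P(D)=M/Z$, the numbers
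$$\theta(B)=\frac{Z\,m(B)\,|B\cap D|}{M\,|B|} \tag{3}$$
sum to 1.

Call $B$ *$l$-large* if $|B|>(1+1/J)h_l$. Such a set has a proportion at least $1/(J+1)$ of its elements outside $H_l$. By (1), the $l$-large sets have total mass at most
$$(J+1)\,P(\Omega\setminus H_l)\le \frac{3}{LJ}\,\frac{a_l}{Z}.$$

Now choose $A\subseteq D$ uniformly among the subsets of size $y_l$. A fixed $B$ meets $A$ with probability at most $|B\cap D|\,y_l/M$. By (2) and Lemma 2.2, $pl(A)\ge a_l/(CZ)$ for every choice of $A$. Averaging and dividing by $a_l/Z$ gives
$$\frac1C\le\frac3{LJ}+\sum_{B\text{ not $l$-large}}\theta(B)\,\frac{|B|}{h_l}.$$
For fixed $B$, the ratios $|B|/h_l$ that occur are at most $1+1/J$, and they decrease by a factor $J$ with each $l$. Summing over $l$ yields
$$\frac LC\le\frac3J+\frac{J+1}{J-1}=1+o(1).\qquad\square$$

**Proof of the upper bound.** Put $K=\ln\ln\nu$ and $R=\ln\nu/K^3$, so that $2\le K\le R$ for large $\nu$. For $l\ge0$, define $t_l\in(0,p_1]$ by $g(t_l)=R^{-l}$. Concavity gives $t_{l+1}\le t_l/R$. Call $l\ge1$ a *level* if $R^{1-l}>\eta$, and put $W_l=KRt_l$.

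For each level, form two independent random sets, selecting elements independently.

- $X_l$ contains $i$ with probability $\min(1,p_i/t_l)$ if $T_i\ge R^{-l}/K$, and never otherwise.
- $Y_l$ contains $i$ with probability $1-e^{-p_i/W_l}$ if $p_i\ge t_l/(Kn)$, and never otherwise.

Define
$$\mu(B)=|B|\sum_l W_l\Pr(X_l\cup Y_l=B),\qquad\text{so that}\qquad b_\mu(i)=\sum_lW_l\Pr(i\in X_l\cup Y_l).$$

*Betting rates.* The levels with $t_l\le p_i$ contribute at most $2KRp_i$ to $b_\mu(i)$.

At any other level, $T_i\le g(p_i)<R^{-l}$. So $X_l$ can contain $i$ only if $T_i<R^{-l}\le KT_i$. This happens for at most one $l$, which contributes $KRp_i$.

At each such level $Y_l$ contributes at most $p_i$, and only if $p_i<t_l\le Knp_i$. At most $1+\log_R(Kn)$ levels satisfy this, and there are at most $1+\log_R(1/\eta)$ levels altogether. Hence $b_\mu\le C_0p$, where
$$C_0=3KR+1+\log_R(K\nu)=(1+o(1))\frac{\ln\nu}{\ln\ln\nu}.$$

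*Plausibilities.* Let $x=P(A)$ satisfy $g(x)>\eta$, and choose $l\ge1$ with $t_l<\min(x,p_1)\le t_{l-1}$. Then $g(x)\le R^{1-l}$, so $l$ is a level. Put $z=\min(x,Rt_l)$. The last inequality and concavity give
$$g(x)\le R^{-l}z/t_l .$$

The elements excluded from $X_l$ have total probability less than $R^{-l}/K$. Therefore
$$\mathbb E|X_l|\ge(1-1/K)R^{-l}/t_l .$$
The elements excluded from $Y_l$ have total probability at most $t_l/K\le z/K$. Since $z/W_l\le1/K$ and $1-e^{-y}\ge y(1-y)$,
$$\Pr(Y_l\cap A\neq\emptyset)\ge 1-e^{-(1-1/K)z/W_l}\ge(1-1/K)^2z/W_l .$$
By independence,
$$\sum_{B\cap A\ne\emptyset}\mu(B)\ge W_l\,\mathbb E|X_l|\,\Pr(Y_l\cap A\ne\emptyset)\ge(1-1/K)^3g(x).$$
Lemmas 2.1 and 2.2 now give $\Gamma_{pl}(n,\eta)\le C_0(1-1/K)^{-3}$. □

### 2.5 The specialization ordering

Specialization has many more tests, and only a logarithmic factor can be gained over the consonant solution. Let $\Gamma_s(n)$ be the supremum, over all $p$ on at most $n$ elements, of $\inf_{m\in\mathrm{Iso}(p)}d_s(m)$.

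**Theorem 2.5** *As $n\to\infty$,*
$$\Gamma_s(n)=(1+o(1))\,\frac{n}{e\ln n}.$$

**Proof of the lower bound.** Let $n_0=\lfloor n/e\rfloor$, $M=n-n_0$ and $a=n_0/n$. Take $n_0$ elements of weight $M$ and a set $D$ of $M$ elements of weight 1. Let $p$ be the weights divided by their sum $Z$.

Suppose that $m\in\mathrm{Iso}(p)$ has $s$-deficit $C$, and define the probability $\theta$ by (3). For $B$ meeting $D$, put
$$v(B)=\ln\frac{M}{|B\cap D|},\qquad \psi(v)=ae^v+1-a .$$
Since $|B|\le n_0+|B\cap D|$, we have $Zm(B)\le n\,\theta(B)\,\psi(v(B))$.

For $r\le M$, choose $\lfloor M/r\rfloor$ disjoint $r$-subsets of $D$ uniformly at random. Let $\mathcal U$ consist of the sets that contain one of them. Weight $1/Z$ on each chosen subset is a packing, so
$$g(\tau(\mathcal U))\ge n_0\lfloor M/r\rfloor/Z .$$
A fixed $B$ that meets $D$ belongs to $\mathcal U$ with probability at most $\min(1,ne^{-rv(B)})$. Other sets never belong to it. Averaging gives
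$$\frac{a\lfloor M/r\rfloor}{C}\le\mathbb E_\theta\big[\psi(v)\min(1,ne^{-rv})\big].$$
This inequality is trivial for $r>M$.

For $u>0$, take $r=r(u)=1+\lceil(\ln n+\ln\ln n)/u\rceil$. When $v>u$, we have $\psi(v)\,ne^{-rv}\le ne^{-(r-1)v}\le1/\ln n$. Thus
$$\frac{a\lfloor M/r(u)\rfloor}{C}\le\mathbb E_\theta\big[\psi(v)\mathbf 1_{v\le u}\big]+\frac1{\ln n}.$$

Integrate against the probability density $\psi'(u)/\psi(u)^2$ on $(0,\infty)$. Its mass on $[v,\infty)$ is $1/\psi(v)$, so the right side integrates to $1+1/\ln n$. As $n\to\infty$, we have $a\to1/e$ and $\lfloor M/r(u)\rfloor\ln n/n\to(1-1/e)u$. Fatou's lemma gives, now with $a=1/e$,
$$\liminf\frac{C\ln n}{n}\ge a(1-a)\int_0^\infty\frac{u\,\psi'(u)}{\psi(u)^2}\,du
=a(1-a)\int_0^\infty\frac{du}{\psi(u)}=a\ln\frac1a=\frac1e.\qquad\square$$

For the upper bound we need one random set that belongs to each upper family of large packing number with high probability. The following lemma supplies it, and will serve again in Section 3. It is a standard greedy matching argument, and an elementary instance of the link between spread measures and thresholds (Frankston, Kahn, Narayanan, & Park, 2021).

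Let $\mathcal E$ be an event defined by independent random variables $\xi_i$. A *certificate* is a pair $(I,G)$, where $G\subseteq\mathcal E$ is an event determined by $(\xi_i)_{i\in I}$. Its *cost* is $-\ln\Pr(G)$.

**Lemma 2.6** *Let $0<\varepsilon<1/2$ and $Q=(\ln n)^2$, and suppose that there are at most $n$ variables. Suppose that, under some probability distribution on certificates,*

1. *each index belongs to $I$ with probability at most $Q/n$;*
2. *the cost is at most $(1-\varepsilon)\ln n$ with probability at least $\varepsilon/2$.*

*Then $\Pr(\mathcal E)\ge1-\delta_n$, where $\delta_n=\exp(-\varepsilon^2n^\varepsilon/(16Q^2))$ tends to 0 for fixed $\varepsilon$.*

**Proof.** Call a certificate good if its cost is at most $(1-\varepsilon)\ln n$ and $|I|\le4Q/\varepsilon$. Since $\mathbb E|I|\le Q$, good certificates have probability at least $\varepsilon/4$. If one of them has $I=\emptyset$, then $\Pr(\mathcal E)=1$.

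Otherwise, take a maximal collection of good certificates with disjoint index sets, say $r$ of them. The union of these index sets meets the index set of every good certificate. Hence $\varepsilon/4\le(4Qr/\varepsilon)(Q/n)$, that is, $r\ge\varepsilon^2n/(16Q^2)$. The $r$ events are independent, and each has probability at least $n^{\varepsilon-1}$. □

**Proof of the upper bound in Theorem 2.5.** Fix $\varepsilon\in(0,1/2)$, and put
$$\kappa=(1-2\varepsilon)\ln n,\qquad \alpha=n/Q,\qquad \beta=nQ .$$
Take $n$ so large that $\alpha\ge1$, $\alpha^2\ge\beta$ and $1/Q\le\varepsilon/2$. Let $\mathcal M$ be the compact convex set of bba's $\mu$ with $\mu(\emptyset)=0$ and
$$\mu(\mathcal U)\ge(1-\delta_n)\,g(\tau(\mathcal U))\quad\text{for all upper families }\mathcal U .$$
We claim that, for every strictly positive probability vector $\rho$, some $\mu\in\mathcal M$ satisfies
$$\sum_i\rho_i\frac{b_\mu(i)}{p_i}\le C_0:=\alpha+\frac{n/e+2}{\kappa}. \tag{4}$$
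By compactness, (4) then extends to all probability vectors. The minimax theorem yields a single $\mu\in\mathcal M$ with $b_\mu\le C_0p$. Lemmas 2.1 and 2.2 give $\Gamma_s(n)\le C_0/(1-\delta_n)$. Since $\varepsilon$ is arbitrary, the theorem follows from the claim.

*Construction.* At time $t$, call $i$ *sure* if $t\le\alpha p_i$, *active* if $\alpha p_i<t\le\beta p_i$, and *absent* otherwise. Let $\Lambda(t)$ be the sum of $\rho_i$ over the active elements. Put $f_i(t)=1$ for sure elements and $f_i(t)=0$ for absent ones. For active elements, put
$$f_i(t)=e^{-v_i(t)},\qquad v_i(t)=\frac{\kappa\rho_i}{p_i}\int_{\alpha p_i}^t\frac{du}{\Lambda(u)}.$$
By the definition of $\Lambda$,
$$\sum_{i\text{ active at }t}p_iv_i(t)\le\kappa t. \tag{5}$$

Let $S_t$ contain each $i$ independently with probability $f_i(t)$. For $t<p_1$ we have $|S_t|\ge N(t)\ge1$. So
$$\mu(B)=\int_0^{p_1}N(t)\Pr(S_t=B)\,dt$$
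defines a bba with $\mu(\emptyset)=0$.

*Membership in $\mathcal M$.* Let $0<t\le\tau(\mathcal U)$. Normalizing an optimal packing gives a random $B\in\mathcal U$ that contains each $i$ with probability at most $p_i/t$. The event $\{B\subseteq S_t\}$, with the active part of $B$ as index set, is a certificate for $\{S_t\in\mathcal U\}$.

An active element belongs to $B$ with probability at most $1/\alpha=Q/n$. The probability that $B$ contains an absent element is at most $n/\beta\le\varepsilon/2$. When it contains none, the cost is the sum of $v_i(t)$ over the active part of $B$. By (5), this sum has mean at most $\kappa$. By Markov's inequality, it is at most $(1-\varepsilon)\ln n$ with probability at least $\varepsilon$.

Lemma 2.6 therefore gives $\Pr(S_t\in\mathcal U)\ge1-\delta_n$. Integrating over $t\le\tau(\mathcal U)$ shows that $\mu\in\mathcal M$.

*Proof of (4).* We have
$$b_\mu(i)=\int_0^{p_1}N(t)\,\mathbb E\big[\mathbf 1_{i\in S_t}/|S_t|\big]\,dt .$$
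The times at which $i$ is sure contribute at most $\alpha p_i$, because $|S_t|\ge N(t)$.

For the remaining times, let $F(t)=\sum_if_i(t)$. If $X$ is a sum of independent Bernoulli variables with mean $\lambda$, then
$$\mathbb E\frac1{1+X}=\int_0^1\mathbb E z^X\,dz\le\int_0^1e^{-\lambda(1-z)}dz\le\min(1,1/\lambda).$$
Apply this to $X=|S_t\setminus\{i\}|$, whose mean is at least $F-1$. We obtain
$$\mathbb E\big[\mathbf 1_{i\in S_t}/|S_t|\big]\le f_i\,\varphi(F),\qquad \varphi(F)=\frac1F+\frac2{F^2}.$$

The function $F$ is nonincreasing and piecewise smooth. Away from finitely many times,
$$\sum_{i\text{ active}}\frac{\rho_if_i}{p_i}=\frac{\Lambda\cdot(-F')}{\kappa}.$$
Expanding $\Lambda$ as a sum gives
$$\sum_i\rho_i\frac{b_\mu(i)}{p_i}\le\alpha+\frac1\kappa\sum_j\rho_j\int_{\{t<p_1:\ j\text{ active}\}}N\,\varphi(F)\,(-F')\,dt .$$

Fix $j$ and put $N_j=N(\alpha p_j)$. If $N_j=0$, the range of integration is empty. Otherwise $N(t)\le N_j$ on this range. Also $F(t)\ge N_j$ there, since $p_i>\alpha p_j$ implies $t\le\alpha^2p_j<\alpha p_i$, so that $i$ is sure. The integral is consequently at most
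$$N_j\int_{N_j}^n\varphi(F)\,dF\le N_j\ln\frac n{N_j}+2\le\frac ne+2 .$$
This proves (4). □

## 3 The minimum rule

We now turn to the second use of least commitment. Let $m_1,\dots,m_k$ be consonant bba's on a finite frame, with possibility distributions $\pi_1,\dots,\pi_k$. The admissible set $\mathcal S$ consists of their common specializations, with mass on $\emptyset$ allowed. The minimum rule selects the consonant bba $m_\wedge$ whose distribution is $\pi_\wedge=\min_j\pi_j$.

It has $d_q(m_\wedge)=1$, because its commonality function is $\min_jq_j$. Theorem 3.1 of Dubois, Prade and Smets (2001) states the corresponding property for specialization, with two sources. That statement holds in the sense that $m_\wedge$ is maximal in $\mathcal S$, but $m_\wedge$ need not dominate every member. We claim no novelty for the non-uniqueness of maximal common specializations (see Destercke & Dubois, 2011). Our purpose is to measure the deficit and compare it with that of every other rule.

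For $u\in(0,1]^k$, put
$$\mathrm{Cut}(u)=\{\omega:\pi_j(\omega)\ge u_j\text{ for all }j\}.$$
Recall that $m_j$ is the law of $\{\pi_j\ge U\}$ for $U$ uniform on $(0,1]$.

**Lemma 3.1** *(i) If a random vector $U$ in $(0,1]^k$ satisfies $\Pr(U_j\le a)\le a$ for all $j$ and $a\ge 0$, then the law of $\mathrm{Cut}(U)$ belongs to $\mathcal S$.*

*(ii) Every $m\in\mathcal S$ is the law of a random set $B\subseteq\mathrm{Cut}(U)$, for some $U$ with uniform coordinates.*

**Proof.** (i) We have $\{\pi_j\ge a\}\in\mathcal U$ exactly when $a\le m_j(\mathcal U)$. Hence
$$\Pr(\mathrm{Cut}(U)\in\mathcal U)\le\Pr(U_j\le m_j(\mathcal U))\le m_j(\mathcal U).$$

(ii) For each $j$, specialization gives a joint law of $(B,U_j)$ with $B\subseteq\{\pi_j\ge U_j\}$. Draw the $U_j$ independently given $B$. □

**Theorem 3.2** *The minimum rule satisfies $d_{pl}(m_\wedge)\le d_s(m_\wedge)\le k$. For every $k\ge2$, both deficits can equal $k$.*

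**Proof.** This is a Bonferroni bound. Let $a=m_\wedge(\mathcal U)<1$. Then $\{\pi_\wedge>a\}\notin\mathcal U$, so every member of $\mathcal U$ meets one of the sets $\{\pi_j\le a\}$. Each of these has plausibility at most $a$ under any $m'\in\mathcal S$. Thus $m'(\mathcal U)\le ka$.

For equality, take $\Omega=\{0,\dots,k\}$, with $\pi_j(j)=1/k$ and $\pi_j=1$ elsewhere. The bba with mass $1/k$ on each of $\{1\},\dots,\{k\}$ belongs to $\mathcal S$. It gives $\{1,\dots,k\}$ plausibility 1, whereas $m_\wedge$ gives it $1/k$. □

Let $\Delta_x(k)$ be the supremum of $\inf_{m\in\mathcal S}d_x(m)$ over all finite frames and all $k$ consonant sources.

**Theorem 3.3** *We have $\Delta_{pl}(2)=\Delta_s(2)=2$. As $k\to\infty$,*
$$\Delta_{pl}(k)\sim\Delta_s(k)\sim\frac{4k}{\ln k}.$$

By Lemma 3.1, this is a question about couplings of uniform variables. The largest probability of a given set over all couplings is studied by Vovk, Wang and Wang (2022) and by Côté and Wang (2026). The tests used below for $k=2$ correspond to Rüschendorf's (1982) extremal couplings for sums. Here one coupling must do well on all lower sets at once.

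**Proof of the upper bounds.** Theorem 3.2 covers $k=2$. For large $k$, fix $\varepsilon\in(0,1/2)$ and put $\kappa=(1-2\varepsilon)\ln k$ and $c=\kappa/(2k)$. Let $\xi_1,\dots,\xi_k$ be independent and uniform on $(0,1]$, and put $U^t_j=ct\sqrt{\xi_j}$.

Let $m'\in\mathcal S$ and $0<t\le m'(\mathcal U)$. Represent $m'$ as in Lemma 3.1(ii) and condition on $B\in\mathcal U$. This gives a random vector $Y$ with $\mathrm{Cut}(Y)\in\mathcal U$ and $\Pr(Y_j\le a)\le a/t$.

The event $\{U^t_j\le Y_j\text{ for all }j\}$, with index set $\{j:Y_j<ct\}$, is a certificate for $\{\mathrm{Cut}(U^t)\in\mathcal U\}$. Each index is used with probability at most $c\le(\ln k)^2/k$. The cost is $2\sum_j\max(0,\ln(ct/Y_j))$, and its mean is
$$2\sum_j\int_0^\infty\Pr(Y_j<cte^{-y})\,dy\le2kc=\kappa .$$
Markov's inequality and Lemma 2.6 give $\Pr(\mathrm{Cut}(U^t)\in\mathcal U)\ge1-\delta_k$.

Now let $T$ be uniform on $(0,1]$ and independent of the $\xi_j$. Then
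$$\Pr(\mathrm{Cut}(U^T)\in\mathcal U)\ge(1-\delta_k)\,m'(\mathcal U),\qquad
\Pr(U^T_j\le a)\le\mathbb E\frac a{c\sqrt{\xi_j}}=\frac{2a}c .$$
Let $U=U^T$ with probability $c/2$, and $U=(1,\dots,1)$ otherwise. By Lemma 3.1(i), the law of $\mathrm{Cut}(U)$ belongs to $\mathcal S$. Its $s$-deficit is at most
$$\frac2{c(1-\delta_k)}=\frac{4k}{(1-2\varepsilon)(1-\delta_k)\ln k}.\qquad\square$$

**Proof of the lower bounds.** Take $\Omega=\{1,\dots,H\}^k$ and $\pi_j(\omega)=\omega_j/H$. We will let $H\to\infty$ with $k$ fixed.

Let $m\in\mathcal S$ have $pl$-deficit $C$. Represent it as in Lemma 3.1(ii), and put $Z_j=\lceil HU_j\rceil$. Each $Z_j$ is uniform on $\{1,\dots,H\}$.

Suppose that $A\subseteq\Omega$ and $\gamma>0$ satisfy $\gamma\,|\{\omega\in A:\omega_j\le a\}|\le a/H$ for all $j$ and $a$. Apply Lemma 3.1(i) to the vector that equals $\omega/H$ with probability $\gamma$ for each $\omega\in A$, and $(1,\dots,1)$ otherwise. It gives a member of $\mathcal S$ under which $A$ has plausibility at least $\gamma|A|$. Hence, with vectors compared coordinatewise,
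$$\frac{\gamma|A|}{C}\le pl(A)\le\Pr(Z\le\omega\text{ for some }\omega\in A). \tag{6}$$

*Two sources.* For $1\le h\le H$, take $A=\{\omega:\omega_1+\omega_2=h+1\}$ and $\gamma=1/H$. Multiply (6) by $1/(h(h+1))$ and sum over $h$:
$$\frac1{CH}\sum_{h=1}^H\frac1{h+1}\le\mathbb E\frac1{Z_1+Z_2-1}
\le\frac14\,\mathbb E\Big[\frac1{Z_1-\frac12}+\frac1{Z_2-\frac12}\Big]\sim\frac{\ln H}{2H}.$$
So $C\ge2-o(1)$.

*Many sources.* For $1\le h\le H/k$, choose a uniformly random permutation $\sigma$ of $\{1,\dots,k\}$. Let $A$ consist of the $k$ points $h\sigma'$, where $\sigma'$ is obtained by shifting the values of $\sigma$ cyclically. Take $\gamma=h/H$. Put
$$R_h(z)=\Pr\nolimits_\sigma\big(z_j\le h\sigma(j)\text{ for all }j\big).$$
Averaging (6) over $\sigma$ gives
$$\frac{kh}{CH}\le\mathbb E\min\big(1,kR_h(Z)\big). \tag{7}$$

Fix $z$. Put $S=\frac1k\sum_j1/z_j$, and let $\Phi_i$ be the proportion of coordinates with $z_j\le ih$. Assigning the values $1,2,\dots,k$ of $\sigma$ in turn shows that
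$$R_h(z)=\prod_{i=1}^k\frac{\max(0,k\Phi_i-i+1)}{k-i+1}\le\prod_{i=1}^k\Phi_i .$$
Moreover,
$$\sum_{i=1}^k\frac{\Phi_i}{i(i+1)}\le\frac1k\sum_j\frac1{\lceil z_j/h\rceil}\le hS .$$

Let $\chi(y)=\min_{0<\phi\le1}(y\phi-\ln\phi)$. This increasing function equals $y$ for $y\le1$ and $1+\ln y$ for $y\ge1$, so $\int_0^\infty\chi(x^{-2})\,dx=4$. Use $\ln\Phi_i\le y_i\Phi_i-\chi(y_i)$ with $y_i=r^2/(i(i+1))$. For $r\to\infty$ and $r=o(k)$, we get
$$\ln R_h(z)\le r^2hS-\int_2^{k+2}\chi(r^2/x^2)\,dx=r^2hS-(4-o(1))\,r .$$
The term $o(1)$ depends only on $r$ and $k$.

Fix $\varepsilon\in(0,1/2)$, and apply this with $r_1=(\frac12+\varepsilon)\ln k$ and $r_2=2\ln k$. For large $k$:

- if $h\le2/(r_1S)$, then $kR_h(z)\le k^{-\varepsilon}$;
- if $h\le2/(r_2S)$, then $kR_h(z)\le k^{-2}$.

In addition, $R_h(z)=0$ if $h<1/(kS)$, because then $h<\min_jz_j$. Since $\sum_{h\ge x}1/(h(h+1))\le1/x$, these three facts yield
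$$\sum_h\frac{\min(1,kR_h(z))}{h(h+1)}\le S\Big(\frac{r_1}2+\frac{k^{-\varepsilon}r_2}2+\frac1k\Big).$$

At $z=Z$, the mean of $S$ is asymptotic to $\ln H/H$. Multiply (7) by $1/(h(h+1))$ and sum over $h\le H/k$. The left side is asymptotic to $k\ln H/(CH)$. Letting $H\to\infty$ gives
$$\Delta_{pl}(k)\ge\frac{k}{(\frac14+\frac\varepsilon2)\ln k+k^{-\varepsilon}\ln k+1/k}.$$
As $\varepsilon$ is arbitrary and $\Delta_{pl}\le\Delta_s$, the proof is complete. □

## 4 Conclusion

The subjectivist semantics of possibility measures depends on the choice of informational ordering, and we have measured this dependence. For given betting rates, the three orderings have three different worst-case behaviours. Commonality admits an exact solution. Plausibility admits a solution within a factor asymptotic to $\ln n/\ln\ln n$, which is far better than the consonant one. For specialization, no belief function improves on the consonant guarantee by more than a logarithmic factor.

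For combination, the minimum rule has the best worst-case guarantee of any rule for two consonant sources, under each of the three orderings. For many sources, its guarantee for plausibility and specialization can be improved by a factor asymptotic to $(\ln k)/4$, and by no more.

The optimal factors are known here only asymptotically, except for two sources, and their exact values for small $n$ and $k$ remain open. Our constructions may use exponentially many focal sets, and the one in Theorem 2.5 rests on a minimax argument. It would be useful to know how much of the improvement survives when few focal sets are allowed.
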